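\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{repgrad}{Theorem \ref{thm:gradient}}
\newtheorem*{repimprove}{Theorem \ref{thm:improve}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{counterexample}[theorem]{Counterexample}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Short Proofs of the Barycenter Field Theorems]{Short Proofs of the
Barycenter Field Theorems in Monge-Kantorovich Fitting}
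\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a probability measure $\rho$ and a continuous map $f$, let $\J_p(f)$ be
the $\rho$-average of the $p$th power of the distance to the image of $f$.
Kobayashi, Hayase, and Kim proved that the first variation of $\J_p$ is
represented by the \emph{barycenter field}, and that when this field is
nontrivial, $\J_p$ can be lowered by a smooth perturbation of arbitrarily
small Sobolev norm.

We give short, self-contained proofs of both theorems in full generality. The
first reduces to one elementary fact about minima on compact sets, which
supplies both the derivative and the measurable selection attaining it. The
second is proved independently of the first, using a constant vector times a
cutoff function. A good choice of the vector also removes the boundary
hypothesis from the original statement.
\end{abstract}

\maketitle
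\tableofcontents

\section{Introduction}

\subsection{Motivation}
\emph{Along part of a bus route, the passengers live on average to the north.
Will bending that part northward shorten their walk?} There are two apparent
obstacles to saying yes. Once the route moves, passengers may board somewhere
else. Moreover, the ``part'' in question is only a Borel set, while the bend
has to be smooth.

Neither obstacle is serious. Passengers change their boarding point only when
this helps them, so an upper bound can ignore the change. And a Borel set of
positive measure contains a compact set of positive measure, whose indicator
is a pointwise limit of smooth cutoffs. To find the \emph{exact} rate of
improvement we need one more observation: the squared distance to a moving
point is affine in time, up to a uniformly quadratic error.

\subsection{The Problem and Its Hypotheses}
We work in the setting of Kobayashi, Hayase, and Kim \cite{KHK}:
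\begin{itemize}
\item[(H.1)] $X\subseteq\R^m$ is a compact, simply connected $C^1$ domain;
\item[(H.2)] $\Omega\subseteq\R^n$, $n>m$, is compact and convex with nonempty
  interior $\Omega^\circ$;
\item[(H.3)] $\cost(f)=\|f\|_{W^{k,q}}$, where $1<q<\infty$ and $kq>m$;
\item[(H.4)] $1\le p<\infty$.
\end{itemize}
Let $\rho$ be any Borel probability measure on $\Omega$. For
$f\in C(X;\R^n)$ put
\[
  \J_p(f)=\int_\Omega\min_{x\in X}|\omega-f(x)|^p\,d\rho(\omega).
\]
The fitting problem is to minimize $\J_p$ over maps $f:X\to\Omega$ with
$\cost(f)\le\ell$. Its optimal value is denoted by $J(\ell)$.

Of (H.1)--(H.3), our proofs of the two main theorems use only that $X$ and
$\Omega$ are nonempty and compact, and that $\cost$ is a seminorm which is
finite on smooth maps.

\subsection{Discussion of Main Results}
Fix $f\in C(X;\Omega)$ throughout, and let $Y=f(X)$. Write $\Pi$ for the set
of Borel maps $\pi:\Omega\to X$ with $|\omega-f(\pi(\omega))|=\dist(\omega,Y)$
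for all $\omega$. Let $G(z)=p|z|^{p-2}z$ be the gradient of $|z|^p$ at
$z\ne0$, and set $G(0)=0$.

\begin{definition}[Barycenter Field, \cite{KHK}]
For $\pi\in\Pi$, let $\mu_\pi=\pi_\#\rho$ and let $(\rho_x)_{x\in X}$ be the
conditional laws of $\rho$ given $\pi=x$. The \emph{barycenter field} of $\pi$
is the bounded Borel map
\[
  F_\pi(x)=\int_\Omega G(\omega-f(x))\,d\rho_x(\omega).
\]
It is \emph{nontrivial} if $\mu_\pi(\{F_\pi\ne0\})>0$.
\end{definition}

When $p=1$, mass lying on $Y$ requires an extra assumption, which we name.

\begin{definition}[Tame Perturbations]
A map $\xi\in C(X;\R^n)$ is \emph{tame} if $p>1$, or if $p=1$ and
$\rho$-a.e.\ $y\in Y$ belongs to $(f+t\xi)(X)$ for all sufficiently small
$t>0$ (depending on $y$).
\end{definition}

For $p=1$ this is exactly the hypothesis $\rho(Y_{\rm out})=0$ of \cite{KHK}.
It holds for every $\xi$ when $\rho(Y)=0$. The main results of \cite{KHK},
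found in its Sections 4.3 and 4.4, are as follows.

\begin{repgrad}[First Variation]
For every tame $\xi\in C(X;\R^n)$,
\[
  \lim_{t\downarrow0}\frac{\J_p(f+t\xi)-\J_p(f)}{t}
  =\min_{\pi\in\Pi}\int_X\ip{-F_\pi,\xi}\,d\mu_\pi .
\]
\end{repgrad}

\begin{repimprove}[Local Improvement]
Let $F_\pi$ be nontrivial for some $\pi\in\Pi$, and if $p=1$ assume that
smooth perturbations are tame. Then for each $\varepsilon>0$ some
$\xi_\varepsilon\in C^\infty(X;\R^n)$ satisfies
\[
  \J_p(f+\xi_\varepsilon)<\J_p(f)
  \qquad\text{and}\qquad \cost(\xi_\varepsilon)<\varepsilon .
\]
If $\mu_\pi(f^{-1}(\partial\Omega))=0$, one can also arrange that
$(f+\xi_\varepsilon)(X)\subseteq\Omega$.
\end{repimprove}

When $\cost(f)<\infty$, the triangle inequality gives the form stated in
\cite{KHK}, namely $\cost(f+\xi_\varepsilon)<\cost(f)+\varepsilon$. The last
clause then shows that $f$ does not locally minimize $\J_p$ in
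$W^{k,q}(X;\Omega)$. In Proposition~\ref{prop:boundary} we show that the
hypothesis on $\partial\Omega$ can be dropped.

\begin{remark}
In \cite{KHK} the second theorem inherits the $p=1$ hypothesis of the first,
without specifying the $\xi$ to which it refers. The proof there uses it for
constant vectors times rescaled bump functions. Those perturbations suffice
here too (Remark~\ref{rem:bump}). Assuming it only for one arbitrary $\xi$
would not be enough (Counterexample~\ref{cex}).
\end{remark}

From measure theory we use only the existence of conditional laws (to define
$F_\pi$), Fatou's lemma, dominated convergence, and inner regularity of finite
Borel measures on $\R^m$. Sections~\ref{sec:gradient} and~\ref{sec:improve}
both rest on Lemma~\ref{lem:upper}, and neither depends on the other.

\subsection{Relationships with Existing Work}

\subsubsection{The First Variation}
Special cases appear in \cite{HS,BMS}; see also the first-order conditions in
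\cite{DF}. The general proof in \cite{KHK} applies the measurable selection
theorem \cite[Prop.~7.33]{BS} to $f$ and to every $f+t\xi$, squeezes the
difference quotient between two expansions, and then repeats the construction
for $p=1$. O'Brien, Kobayashi, and Kim \cite[Prop.~2.9]{OKK} obtain the version
for unparametrized sets by referring to that proof. Our argument needs no
selection theorem and no selections for the perturbed maps, and the case $p=1$
costs one sentence.

O'Brien \cite[Prop.~2.8]{OB} proves the inequality ``$\le$'' for $\rho$-null
sets and more general costs by holding the projection fixed.
Lemma~\ref{lem:upper} uses the same idea. Because we differentiate pointwise,
we can omit the uniform expansions \cite[Lem.~2.5, Prop.~2.6]{OB}.

\subsubsection{Local Improvement}
The proof in \cite{KHK} starts from the first variation formula and centers a
bump at a carefully chosen point. Finding the point takes the Vitali covering
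theorem, the density theorem for Radon measures, and two auxiliary results on
the mass of shrinking balls.

The closest later argument is \cite[Lem.~2.12--Cor.~2.14]{OKK}, for a length
budget and $p>1$. It also starts from the first variation formula, and then
approximates the whole field in $L^2$ by Lipschitz maps, using the density of
continuous functions and the Stone--Weierstrass theorem. There is no constraint
set $\Omega$ in that problem. Like both works, we look for a regular $\xi$
that pairs positively with $F_\pi$. We use only the \emph{sign} of one
component of $F_\pi$, so we need neither to differentiate a measure nor to
approximate the field.

\subsubsection{Classical Ingredients}
Lemma~\ref{lem:min} is the simplest case of Danskin's theorem \cite{Dan}.
Breaking ties lexicographically goes back at least to Filippov \cite{Fil}.
Obtaining measurability by differentiating a minimum adapts a device known for
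support functions of convex sets; see \cite{Val,CKR}. We prove what we use.

\section{Preliminaries}
For $\xi\in C(X;\R^n)$, $\pi\in\Pi$, and $\omega\in\Omega$, define
\begin{gather*}
  d_t(\omega)=\min_{x\in X}|\omega-f(x)-t\xi(x)|,\qquad
  \delta_t=\frac{d_t^p-d_0^p}{t}\quad(t>0),\\
  h_\pi(\omega)=-\ip{G(\omega-f(\pi(\omega))),\,\xi(\pi(\omega))}.
\end{gather*}
Note that $h_\pi=0$ on $Y$. The definitions of $\J_p$ and $F_\pi$ give
\begin{equation}\label{eq:integrals}
  \int_\Omega\delta_t\,d\rho=\frac{\J_p(f+t\xi)-\J_p(f)}{t},
  \qquad
  \int_\Omega h_\pi\,d\rho=\int_X\ip{-F_\pi,\xi}\,d\mu_\pi .
\end{equation}

\begin{lemma}[Upper Bound]\label{lem:upper}
Let $\xi$ be tame. Then the functions $\delta_t$, $0<t\le1$, are uniformly
bounded, and $\delta_t\to0$ $\rho$-a.e.\ on $Y$. Moreover, for every
$\pi\in\Pi$,
\begin{equation}\label{eq:upper}
  \limsup_{t\downarrow0}\frac{\J_p(f+t\xi)-\J_p(f)}{t}
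  \le\int_X\ip{-F_\pi,\xi}\,d\mu_\pi .
\end{equation}
\end{lemma}

\begin{proof}
We have $d_0\le\diam\Omega$ and $|d_t-d_0|\le t\|\xi\|_\infty$. Since
$s\mapsto s^p$ is Lipschitz on bounded intervals, $\delta_t$ is uniformly
bounded. On $Y$ we have $0\le\delta_t\le t^{p-1}\|\xi\|_\infty^p$, which tends
to $0$ if $p>1$. If $p=1$, tameness says that for $\rho$-a.e.\ $\omega\in Y$
we have $\delta_t(\omega)=0$ for small $t$.

For $\omega\notin Y$, let $x=\pi(\omega)$ and $z=\omega-f(x)\ne0$. Using $x$
as a competitor in $d_t(\omega)$ gives
\[
  \delta_t(\omega)\le\frac{|z-t\xi(x)|^p-|z|^p}{t}\longrightarrow h_\pi(\omega).
\]
Thus $\limsup_{t\downarrow0}\delta_t\le h_\pi$ $\rho$-a.e. Fatou's lemma for
uniformly bounded functions and \eqref{eq:integrals} now give
\eqref{eq:upper}.
\end{proof}

\section{The First Variation of $\J_p$}\label{sec:gradient}
We have to find one $\pi$ for which \eqref{eq:upper} is sharp. A single lemma
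both identifies it and shows that it is Borel.

\subsection{Differentiating a Minimum}

\begin{lemma}\label{lem:min}
Let $K$ be nonempty and compact, let $a,b\in C(K)$, and let $K'$ be the set of
minimizers of $a$. Then
\[
  \lim_{t\downarrow0}\frac{\min_K(a+tb)-\min_Ka}{t}=\min_{K'}b .
\]
\end{lemma}

\begin{proof}
We may assume $\min_Ka=0$. The quotient is then $\min_K(b+a/t)$, which is at
most $\min_{K'}b$. Let $\gamma<\min_{K'}b$. The compact set $\{b\le\gamma\}$
misses $K'$, so $a$ has a positive lower bound on it. Hence $b+a/t>\gamma$ on
this set for small $t$. Off this set, $b+a/t\ge b>\gamma$ for all $t>0$.
\end{proof}

\begin{corollary}\label{cor:select}
For $a,b\in C(\Omega\times X)$ there is a Borel map $\pi:\Omega\to X$ such
that, for every $\omega$, the point $\pi(\omega)$ minimizes $a(\omega,\cdot)$
and
\begin{equation}\label{eq:expand}
  \min_{x\in X}\,(a+tb)(\omega,x)=(a+tb)(\omega,\pi(\omega))+o(t)
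  \qquad\text{as }t\downarrow0 .
\end{equation}
\end{corollary}

\begin{proof}
Let $(a_1,\dots,a_{m+2})=(a,b,x_1,\dots,x_m)$, where the $x_i$ are the
coordinate functions of $X$. Put $K_0(\omega)=X$, and let $K_j(\omega)$ be the
set of minimizers of $a_j(\omega,\cdot)$ on $K_{j-1}(\omega)$. These sets are
nonempty and compact. Every coordinate is constant on $K_{m+2}(\omega)$, so
that set is a single point $\pi(\omega)$. Since $\pi(\omega)\in K_2(\omega)$,
it minimizes $a(\omega,\cdot)$, and Lemma~\ref{lem:min} gives
\eqref{eq:expand}.

For $u\in C(\Omega\times X)$ let
$M_j[u](\omega)=\min_{K_j(\omega)}u(\omega,\cdot)$. The function $M_0[u]$ is
continuous, and Lemma~\ref{lem:min} on $K_{j-1}(\omega)$ gives the pointwise
limit
\[
  M_j[u]=\lim_{N\to\infty}N\bigl(M_{j-1}[a_j+u/N]-M_{j-1}[a_j]\bigr).
\]
By induction on $j$, $M_j[u]$ is Borel for every $u$. In particular the
coordinates $M_{m+2}[x_i]$ of $\pi$ are Borel.
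\end{proof}

\subsection{The Barycenter Field as a Gradient}

\begin{theorem}[First Variation]\label{thm:gradient}
For every tame $\xi\in C(X;\R^n)$,
\[
  \lim_{t\downarrow0}\frac{\J_p(f+t\xi)-\J_p(f)}{t}
  =\min_{\pi\in\Pi}\int_X\ip{-F_\pi,\xi}\,d\mu_\pi .
\]
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:select} to $a=|\omega-f(x)|^2$ and
$b=-2\ip{\omega-f(x),\xi(x)}$, obtaining a map $\pi^*\in\Pi$. Since
$|\omega-f(x)-t\xi(x)|^2=a+tb+t^2|\xi(x)|^2$ and $\xi$ is bounded,
\eqref{eq:expand} yields
\[
  d_t(\omega)^2=d_0(\omega)^2+t\,b(\omega,\pi^*(\omega))+o(t).
\]
For $\omega\notin Y$ we have $d_0(\omega)>0$, so the chain rule for
$s\mapsto s^{p/2}$ gives
\[
  \delta_t(\omega)\longrightarrow
  \tfrac p2\,d_0(\omega)^{p-2}\,b(\omega,\pi^*(\omega))=h_{\pi^*}(\omega).
\]
By Lemma~\ref{lem:upper}, $\delta_t\to0=h_{\pi^*}$ $\rho$-a.e.\ on $Y$, and
dominated convergence applies. By \eqref{eq:integrals}, the limit in the
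theorem exists and equals $\int_X\ip{-F_{\pi^*},\xi}\,d\mu_{\pi^*}$. By
\eqref{eq:upper}, no $\pi\in\Pi$ gives a smaller value.
\end{proof}

\begin{remark}
The map $\pi^*$ depends on neither $p$ nor $\rho$. In fact $s^p$ may be
replaced by any nondecreasing $\Phi\in C^1([0,\infty))$. One takes
$G(z)=\Phi'(|z|)z/|z|$, reads ``$p>1$'' and ``$p=1$'' as ``$\Phi'(0)=0$'' and
``$\Phi'(0)>0$,'' and applies the chain rule to $\Phi(\sqrt s)$. With $f$ the
inclusion of a compact set, this gives the equality anticipated in
\cite[Rem.~2.9]{OB}.
\end{remark}

\section{Local Improvements}\label{sec:improve}
From the preceding sections we now use only \eqref{eq:upper}.

\subsection{Pushing in a Constant Direction}

\begin{lemma}\label{lem:push}
Assume that smooth perturbations are tame. Let $\pi\in\Pi$, $v\in\R^n$, and a
relatively open $U\subseteq X$ satisfy
\begin{equation}\label{eq:positive}
  \mu_\pi\bigl(\{x\in U:\ip{F_\pi(x),v}>0\}\bigr)>0 .
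\end{equation}
Then there are $c>0$ and $\varphi\in C_c^\infty(\R^m;[0,1])$, with
$X\cap\supp\varphi\subseteq U$, such that
\[
  \J_p(f+t\varphi v)\le\J_p(f)-ct\qquad\text{for all small }t>0 .
\]
\end{lemma}

\begin{proof}
By inner regularity, the set in \eqref{eq:positive} contains a compact set $K$
of positive measure. Let $\varphi_j:\R^m\to[0,1]$ be smooth, equal to $1$ on
$K$, and zero outside the $1/j$-neighborhood of $K$. By dominated convergence,
\[
  \int_X\ip{F_\pi,\varphi_jv}\,d\mu_\pi\longrightarrow
  \int_K\ip{F_\pi,v}\,d\mu_\pi>0 .
\]
For large $j$ the left side is positive and $X\cap\supp\varphi_j\subseteq U$.
Take $\varphi=\varphi_j$ and apply \eqref{eq:upper} to $\xi=\varphi v$.
\end{proof}

\begin{theorem}[Local Improvement]\label{thm:improve}
Let $F_\pi$ be nontrivial for some $\pi\in\Pi$, and if $p=1$ assume that
smooth perturbations are tame. Then for each $\varepsilon>0$ some
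$\xi_\varepsilon\in C^\infty(X;\R^n)$ satisfies
\[
  \J_p(f+\xi_\varepsilon)<\J_p(f)
  \qquad\text{and}\qquad \cost(\xi_\varepsilon)<\varepsilon .
\]
If $\mu_\pi(f^{-1}(\partial\Omega))=0$, one can also arrange that
$(f+\xi_\varepsilon)(X)\subseteq\Omega$.
\end{theorem}

\begin{proof}
Take $U=X$ for the first assertion and $U=f^{-1}(\Omega^\circ)$ for the
second. In both cases $\mu_\pi(U)=1$, so nontriviality gives
\eqref{eq:positive} for one of the vectors $v=\pm e_1,\dots,\pm e_n$. With
$\varphi$ from Lemma~\ref{lem:push} and $t$ small, the map
$\xi_\varepsilon=t\varphi v$ lowers $\J_p$ and has cost
$t\,\cost(\varphi v)<\varepsilon$. In the second case $f(X\cap\supp\varphi)$
is a compact subset of $\Omega^\circ$, so $f+t\varphi v$ maps into $\Omega$
for small $t$.
\end{proof}

Both main theorems are now proved. The rest of this section concerns the
hypotheses of the second.

\subsection{Removing the Boundary Hypothesis}
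All the mass lies in $\Omega$, so the barycenter field never points out of
$\Omega$. We may therefore choose $v$ to point inward. As in \cite{KHK}, we
search through a countable dense set of vectors.

\begin{proposition}\label{prop:boundary}
Under \textup{(H.2)}, the last conclusion of Theorem~\ref{thm:improve} holds
without the assumption $\mu_\pi(f^{-1}(\partial\Omega))=0$.
\end{proposition}

\begin{proof}
Let $U_v=\{x\in X:f(x)+v\in\Omega^\circ\}$, a relatively open set. Suppose
$F_\pi(x)\ne0$. This vector is an average of nonnegative multiples of the
vectors $\omega-f(x)$, $\omega\in\Omega$, so $\ip{F_\pi(x),\omega-f(x)}>0$ for
some $\omega\in\Omega$. Since $\Omega^\circ$ is open and dense in $\Omega$,
there is $v\in\mathbb Q^n$ with $x\in U_v$ and $\ip{F_\pi(x),v}>0$.

As $\mathbb Q^n$ is countable, some pair $(v,U_v)$ satisfies
\eqref{eq:positive}. Take $\varphi$ from Lemma~\ref{lem:push} and
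$\xi_\varepsilon=t\varphi v$ with $t\le1$ small. If $x\in U_v$, then
$f(x)+\xi_\varepsilon(x)$ lies on the segment from $f(x)$ to $f(x)+v$, hence
in $\Omega$. Otherwise it equals $f(x)$.
\end{proof}

In particular, suppose that $f$ is optimal for the budget $\ell$ and satisfies
the nontriviality and tameness hypotheses. Taking
$t=\varepsilon/(1+\cost(\varphi v))$ gives a constant $c'>0$ with
$J(\ell+\varepsilon)\le J(\ell)-c'\varepsilon$ for all small $\varepsilon>0$,
however $Y$ meets $\partial\Omega$.

\subsection{The Hypothesis for $p=1$}

\begin{remark}\label{rem:bump}
Tameness was used for the single perturbation $\varphi v$, and $\varphi$ can
be taken to be a standard bump of arbitrarily small radius. Indeed, let
$\eta_r$ be a standard mollifier. Since $\varphi*\eta_r\to\varphi$ uniformly,
for small $r$ Fubini's theorem gives
\[
  0<\int_X(\varphi*\eta_r)\ip{F_\pi,v}\,d\mu_\pi
  =\int_{\R^m}\varphi(y)\int_X\eta_r(x-y)\ip{F_\pi(x),v}\,d\mu_\pi(x)\,dy .
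\]
So the inner integral is positive for some $y\in\supp\varphi$. If $r$ is
small, the closed ball of radius $r$ about $y$ misses $X\setminus U$, and a
positive multiple of $\eta_r(\cdot-y)$ can replace $\varphi$.
\end{remark}

On the other hand, it is not enough that \emph{some} perturbation be tame,
since $\xi=0$ always is.

\begin{counterexample}[Nontrivial Field at a Local Minimum]\label{cex}
Let $p=1$, $(k,q)=(3,2)$, $X=[-2,2]$, $\Omega=[-3,3]^2$, and $f(x)=(x,0)$. Put
$w(s)=1-s^2$. Up to a normalizing factor, which we ignore, let $\rho$ be $ds$
on $[-1,1]\times\{0\}$ plus $\frac1{10}w(s)\,ds$ on $[-1,1]\times\{1\}$. The
barycenter field is $\mu_\pi$-a.e.\ a positive multiple of $e_2$, and $Y$
misses $\partial\Omega$.

If $g$ is close enough to $f$ in $W^{3,2}\subseteq C^2$, then $g(X)$ is the
graph of a function $u$ on an interval containing $[-1,1]$, with
$|u|,|u'|,|u''|\le\frac14$. Let $|s|\le1$. The point $(s,0)$ is at distance at
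least $\frac12|u(s)|$ from this graph. By Taylor's theorem,
\[
  r^2+(1-u(s+r))^2\ge1-2u(s)-2u'(s)r+\tfrac34r^2\ge1-2|u(s)|-2u'(s)^2 .
\]
The right side lies in $[0,1]$, so it also bounds $\dist((s,1),g(X))$ from
below. Integration by parts on $[-1,1]$ gives
$\int w\,u'^2=-\int u\,(w'u'+wu'')\le\int|u|$. Therefore
\[
  \J_1(g)-\J_1(f)\ge\Bigl(\frac12-\frac{2+2}{10}\Bigr)\int_{-1}^1|u|\,ds\ge0 ,
\]
and $f$ is a local minimizer.
\end{counterexample}

\section{Conclusion}
The local improvement theorem of \cite{KHK} follows from holding the
projection fixed and choosing one cutoff. The exact first variation needs in
addition only Lemma~\ref{lem:min}, applied to the squared distance. We have not
addressed the conjecture in \cite{KHK} that optimizers have nontrivial
barycenter fields. By Proposition~\ref{prop:boundary}, for $p>1$ that property
would by itself imply strict decrease of $J$.

\end{document}
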